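\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\SUPPORTED}{\textsf{SUPPORTED}}
\newcommand{\LOCAL}{\textsf{LOCAL}}
\newcommand{\Tsup}{T_{\mathsf{sup}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Pdn}{P^{\downarrow}}
\newcommand{\Pup}{P^{\uparrow}}

\begin{document}

\title{Recurrent LCL Problems on Networks of Bounded Degree and Treewidth:\\
Asymptotically Optimal Time from Constant Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper relates two costs of the \SUPPORTED\ model that were singled out by
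Agrawal, Augustine, Peleg and Ramachandran: the number of online rounds, and the
number of bits that preprocessing leaves at each vertex. We consider
deterministic algorithms for recurrent Locally Checkable Labellings (LCL) on
bounded-degree networks, where every assignment of input labels is an instance.

Our main contribution is that on networks of bounded treewidth, constant space
suffices for asymptotically optimal time. For every recurrent LCL there is a
polynomial-time preprocessing that stores $O(1)$ bits per vertex. On \emph{every
individual network} on which the problem is solvable, the resulting online
algorithm takes $O(T+1)$ rounds, where $T$ is the time of the best algorithm
designed for that network with unlimited preprocessing.

Our second contribution is a converse. There is a recurrent LCL and a family of
$n$-vertex planar networks on which $O(\log n)$ rounds are possible, but the
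product of space and time must be $n^{1-o(1)}$. Hence, among minor-closed
classes, the first result holds exactly for those of bounded treewidth.

Finally, we prove that constant-time solvability of a recurrent LCL is decidable
for any given bounds on degree and treewidth. On trees we obtain a complete and
decidable classification: the worst-case complexity is $O(1)$, $\Theta(\log n)$,
or $\Theta(n^{1/\kappa})$ for a positive integer $\kappa$.
\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

A communication network usually outlives the tasks that it performs. Clients come
and go, links are switched on and off, and parts of a schedule get fixed in
advance, while the topology stays the same. It is therefore natural to analyze
the topology once and leave some information at the vertices, to speed up all
future tasks. This is the idea behind the \SUPPORTED\ model of Schmid and
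Suomela~\cite{SS13}.

Most work in this model lets every vertex store the entire network. That
convention is convenient for lower bounds, but an algorithm that really needs it
is hardly local. Agrawal, Augustine, Peleg and Ramachandran~\cite{AAPR} proposed
to measure the stored information along with the online time, and defined both
measures for each network separately. They showed that on paths, a constant
number of bits per vertex is enough for every locally checkable problem.

This raises a basic question about the model. \emph{On which networks can the
whole benefit of preprocessing be compressed into a constant number of bits per
vertex?} The difficulty is that the bits are chosen before the instance is known.
They have to describe an algorithm rather than a solution, and the table of a
$t$-round algorithm at one vertex can have size doubly exponential in $t$. A
vertex cannot simply recompute its table, since the table has to fit those of its
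neighbors, and through them it depends on distant parts of the network. We answer
the question for locally checkable problems on all minor-closed classes.

\subsection{Recurrent LCL problems}

A \emph{network} is a connected graph $G=(V,E)$ with $n\ge2$ vertices, maximum
degree at most a constant $\Delta$, port numbers and distinct identifiers. We
write $d(\cdot,\cdot)$ for distance in $G$ and $N_t(v)$ for the ball of radius
$t$ around $v$. Diameters of vertex sets are always measured in $G$.

A \emph{recurrent LCL} $\Pi$ \cite{NS95,AAPR} consists of finite alphabets
$\Sigma_{in}$ and $\Sigma_{out}$, a radius $r\ge1$, and a finite list of allowed
labelled $r$-balls, which may refer to port numbers. An \emph{instance} is an
arbitrary map $x:V\to\Sigma_{in}$; there is no promise on $x$. An output
$y:V\to\Sigma_{out}$ is \emph{valid} if every $r$-ball, labelled by $(x,y)$, is
on the list. The inputs can specify a client set, a partially fixed output or a
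subgraph. Examples include inclusion-minimal client dominating set, color
completion with a fixed palette, and subgraph maximal matching. The network $G$
is \emph{feasible} if every instance on $G$ has a valid output.

\subsection{Time and space in the \texorpdfstring{\SUPPORTED}{SUPPORTED} model}

A map from instances to labellings has \emph{radius} $t$ if the labels that it
gives to each vertex $v$ depend only on the instance restricted to $N_t(v)$. Let
$\Tsup(\Pi,G)$ be the least radius of a map that sends every instance on $G$ to a
valid output. This is the optimal deterministic online time on $G$ when
preprocessing, storage and local computation are unlimited. It is less than $n$
for feasible $G$.

A \emph{scheme} for $\Pi$ on a class of networks has two stages.
\begin{itemize}
\item The \emph{preprocessing stage} sees $G$, but no instance, and stores a
string at each vertex. The \emph{space} is the maximum length of these strings.
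\item The \emph{online stage} is a deterministic \LOCAL\ algorithm, the same for
all networks in the class. A vertex starts with its identifier, its degree, its
string and its input label. The \emph{time} is the worst-case number of rounds.
\end{itemize}
A scheme is \emph{universally optimal} if its time is $O(\Tsup(\Pi,G)+1)$ on
every feasible network $G$ in the class. Hidden constants may depend on $\Pi$ and
$\Delta$, and on the class unless that dependence is displayed.

\subsection{Our Contributions}

In Section~\ref{sec:lb} we construct a recurrent LCL and planar networks of
degree at most $5$ with $\Tsup=O(\log n)$, on which space $S$ and time $t$ must
satisfy $(S+1)(t+1)=\Omega(n/(\log n\,(\log\log n)^2))$
(Theorem~\ref{thm:lb}). So a fast scheme has to store, at some vertex, almost as
many bits as it takes to describe the whole network.

In Section~\ref{sec:tw} we prove the main result. Every recurrent LCL has a
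universally optimal scheme with constant space on networks of treewidth at most
$k$ (Theorem~\ref{thm:main}). The preprocessing and all local computations take
polynomial time. Together, the two sections show that a minor-closed class admits
such schemes for all recurrent LCL's if and only if it has bounded treewidth
(Corollary~\ref{cor:dich}). Our space bound is $2^{2^{O(k)}}$ and our slowdown is
$(k+1)^{O(k)}$. For this slowdown, space doubly exponential in $k$ is necessary.

In Section~\ref{sec:dec} we show that it is decidable, given $\Pi$, $\Delta$ and
$k$, whether $\Tsup(\Pi,G)$ is bounded over the feasible networks of treewidth at
most $k$ (Theorem~\ref{thm:dec}).

In Section~\ref{sec:trees} we determine all worst-case complexities on trees.
They are $O(1)$, $\Theta(\log n)$ and $\Theta(n^{1/\kappa})$ for
$\kappa=1,2,\dots$, and the class of a given problem is computable
(Theorem~\ref{thm:trees}). Our decision procedures are not efficient. We do not
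settle the question of~\cite{AAPR} whether the classification on paths can be
done in polynomial time.

\subsection{Related Work}

\textbf{Preprocessing.} The closest work is~\cite{AAPR}. It gives the dichotomy
between $\Theta(1)$ and $\Theta(n)$ and the constant space bound on paths, and a
decision procedure for subgraph LCL's without inputs. Foerster et
al.~\cite{FHSS19} showed how preprocessing speeds up \LOCAL\ algorithms. Balliu
et al.~\cite{BBBO24} proved round lower bounds for specific problems under
unlimited storage. They also characterize zero-round solvability by a labelling
with sets of labels, which is similar in spirit to our catalogs. Universal
optimality for known topologies was studied by Haeupler, Wajc and
Zuzic~\cite{HWZ21}, for global problems with small messages and up to
polylogarithmic factors. We know of no earlier space bound that covers all
recurrent LCL's on trees.

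\medskip\noindent
\textbf{Advice.} In local computation with advice~\cite{advice} the oracle sees
the instance. Constant advice then solves any solvable LCL trivially, and the aim
is to use a single bit or sparse advice. Here the same strings must serve all
instances.

\medskip\noindent
\textbf{LCL.} In the \LOCAL\ model, the complexities from $\Theta(\log n)$
upwards on trees were classified by Chang and Pettie~\cite{CP19} and
Chang~\cite{Cha20}. The complexity is decidable on paths with
inputs~\cite{paths}, and there are decidability results for rooted regular trees
without inputs~\cite{rooted}. Constant-time solvability on trees with inputs was
recently shown to be \emph{undecidable} in \LOCAL~\cite{undec}. By
Theorem~\ref{thm:dec}, the corresponding question becomes decidable when
preprocessing is allowed.

\medskip\noindent
\textbf{Techniques.} Summarizing a subgraph by its extendable boundary labellings,
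and pumping such summaries, are ideas from~\cite{CP19,Cha20}. Our decomposition
makes progress by following a ball around a root bag for as long as it meets the
bags below. That idea comes from work on asymptotic
dimension~\cite{asdim,Liu23}. We also use tree-partitions, tree automata and
regular cost functions, quoted where needed. The new ingredient is a way to turn
an arbitrary fast algorithm into a protocol among low-diameter cells, which talk
through constant-size gates for a constant number of phases.

\section{Lower Bound for Planar Graphs}\label{sec:lb}

We hide the table of a Boolean function at one end of a long narrow grid. On
periodic instances, a vertex at the other end has to evaluate that function.

\begin{theorem}\label{thm:lb}
There is a recurrent LCL $\Pi^*$ with the following property. For every $w\ge2$
there is a family of planar networks of degree at most $5$ and treewidth at most
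$w$, all with the same number $n=\Theta(w\,2^w\,2^{2^w})$ of vertices, such that
\begin{itemize}
\item $\Tsup(\Pi^*,G)=O(2^w)=O(\log n)$ for every $G$ in the family, and
\item every scheme with space at most $S$ and time at most $t$ on the family
satisfies
\[
(S+1)(t+1)=\Omega\!\left(\frac{2^{2^w}}{w}\right)
=\Omega\!\left(\frac{n}{\log n\,(\log\log n)^2}\right),
\]
even if the vertices know $n$ and have unlimited computational power.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{The networks.} Let $m=2^w$ and $M=2^m$, and list $\{0,1\}^m$ as
$U_1,\dots,U_M$. Take a grid with $w$ rows and $2mM$ columns, divided into $2M$
\emph{blocks} of $m$ consecutive columns. The \emph{address} of a column is its
position in its block, written in binary with one bit per row. Fix a function
$F:\{0,1\}^m\to\{0,1\}$. The first $M$ blocks are \emph{blank}. Block $M+j$ has
the \emph{key} $U_j$, written with one bit per column, and the \emph{value}
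$F(U_j)$.

Give each grid vertex a tag. It records the row and column numbers modulo $3$,
the address bit, whether the column is first or last in its block, and whether
the block is blank. In a non-blank block it also records the key bit and the
value. Number the possible tags $1,\dots,J$, where $J$ is an absolute constant.
Encode tag $j$ by attaching a path of $J+1$ new vertices, with an extra leaf at
its $j$-th vertex. The resulting network $G_F$ is planar and has the stated
degree, treewidth and size. The grid vertices are those on $4$-cycles, so the
tags and the directions of the grid can be read within a constant radius. The
blank half gets the same identifiers and ports for all $F$.

\textbf{The problem.} Inputs are bits. Let $x_i$ be the input of the top vertex
of column $i$; all other inputs are ignored. The \emph{word} of a block consists
of its $m$ bits $x_i$. A \emph{witness} is an interval of columns $[i,i']$ such
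that $i$ and $i'$ have the same address and $x_i\ne x_{i'}$. The output consists
of a bit $y_i$ at the top of each column and of two \emph{layers}, each a set of
disjoint witnesses. There are two rules.
\begin{enumerate}
\item If $y_i\neq y_{i+1}$, then some witness in the output contains columns $i$
and $i+1$.
\item If the word of a non-blank block equals its key, then the bit $y_i$ in its
last column equals its value.
\end{enumerate}
All of this is locally checkable with an alphabet independent of $w$. In each
layer, the vertices of a column agree on whether the column is first, interior or
last in a witness, or outside all witnesses. Along a witness $[i,i']$, each row
carries its address bit from column $i$ and the top row also carries $x_i$. The
carried bits are compared with those of column $i'$. For rule~2, the top row
carries a flag saying whether word and key have agreed so far in the block. Balls
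that occur in no $G_F$ are unconstrained.

\textbf{Upper bound.} Let all vertices know $G_F$. A block with word $U$ sets
$y_i=F(U)$ in all its columns. If blocks $j$ and $j+1$ have different words, the
first address at which they differ gives a witness, which is put in layer
$j\bmod 2$. Witnesses in the same layer lie in disjoint pairs of blocks, and both
rules hold. The radius is $O(m+w)=O(2^w)$.

\textbf{Lower bound.} Let $x^U$ be the instance in which every block has the word
$U$ and the ignored inputs are $0$. It admits no witness. By rule~1 all the $y_i$
are equal, and by rule~2 they equal $F(U)$. So the outputs of the top left vertex
$v$ on the instances $x^U$ determine $F$.

We may assume $t<mM/2$, since otherwise the bound is immediate. Then $N_t(v)$
lies in the blank half and has $O(w(t+1))$ vertices. The strings stored there
determine the outputs of $v$, and hence $F$. There are $2^M$ choices of $F$, so
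$(S+1)\cdot O(w(t+1))\ge M$.
\end{proof}

\section{Recurrent LCL's on Graphs of Bounded Treewidth}\label{sec:tw}

The idea is easiest to see for a single small cut. The side below the cut runs a
given $t$-round algorithm, but keeps only the outputs at distance more than $t$
from the cut. These do not depend on the inputs above. It then offers the other
side a \emph{menu}, namely the set of labellings of the cut to which those outputs
can be extended. Only constantly many menus exist, so the \emph{catalog} of menus
that can ever be offered has constant size. The upper side can serve any menu in
the catalog, by pretending that the inputs below are ones that produce it. Once
the catalog is stored, each side can forget the algorithm and find a strategy of
its own.

To use this everywhere, we need cuts that leave cells of diameter $O(t)$, and
whose menus do not depend on each other in long chains. We arrange the cuts in
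constantly many levels, so that a menu depends only on menus of earlier levels.

\subsection{Edge labellings and tree-partitions}

Every edge has two \emph{halves}, one at each end. From now on a \emph{labelling}
gives each half-edge a label from a finite set $Q$.

\begin{lemma}\label{lem:edge}
There is a finite set $Q$, depending only on $\Pi$ and $\Delta$, with the
following property. For each vertex $v$ and $\alpha\in\Sigma_{in}$ one can
compute from $N_{r+1}(v)$ a set $C_v(\alpha)$ of labellings of the half-edges at
$v$, as follows. Say that a labelling \emph{solves} $x$ if the labels at each $v$
lie in $C_v(x(v))$ (the \emph{vertex constraints}) and the two halves of each edge
have the same label (the \emph{equalities}). Then
\begin{enumerate}
\item from a labelling that solves $x$, a valid output is obtained by letting
each vertex decode its own labels, and
\item if $G$ is feasible, some map of radius $\Tsup(\Pi,G)+r$ sends each instance
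to a labelling that solves it.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{picture} at $v$ is an allowed assignment of input--output pairs to
$N_r(v)$. It labels the half of $uv$ at $v$ by its restriction to
$N_r(u)\cap N_r(v)$, listed in the order of identifiers. Let $C_v(\alpha)$ consist
of the labellings given by pictures that have input $\alpha$ at $v$. Part~2 is
immediate.

For part~1, choose at each $v$ a picture $\pi_v$ that gives its labels. If
$z\in N_r(v)$, then $z\in N_r(u)$ for every $u$ on a shortest path from $v$ to
$z$. The equalities along that path give $\pi_v(z)=\pi_z(z)$. So the pairs
$\pi_z(z)$ consist of $x$ and a valid output.
\end{proof}

A \emph{tree-partition} of width at most $p$ is a rooted tree $\cT$ together with
a partition of $V$ into nonempty \emph{bags} $B_a$, one for each node $a$ of
$\cT$. Every bag has at most $p$ vertices, and the ends of every edge lie in the
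same bag or in adjacent bags. We use ``node'' for $\cT$ and ``vertex'' for $G$. A
graph of treewidth at most $k$, where $k\ge1$, and degree at most $\Delta$ has a
tree-partition of width $p=O(k\Delta)$~\cite{DO95,Woo09}. For fixed $k$ and
$\Delta$, one can be found in polynomial time~\cite{BGJ22}. We fix such a
partition. Since $G$ is connected, a node has at most $p\Delta$ children.

Let $V_b$ be the union of the bags in the subtree rooted at $b$. Let $F_b$ be the
set of edges between $B_b$ and the parent bag. The end of such an edge in $B_b$
is \emph{inner} and its other end is \emph{outer}, and likewise for its halves.
Every path that leaves $V_b$ uses an edge of $F_b$. In particular, counting a
node as its own ancestor,
\begin{equation}\label{eq:mono}
d(v,B_a)\le d(v,B_{a'})\qquad\text{if $v\in V_a$ and $a'$ is an ancestor of $a$.}
\end{equation}

\subsection{The gate game}

\begin{definition}[Gate system]
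A gate system is a family of pairwise disjoint nonempty edge sets, called
\emph{gates}. Each gate $g$ is contained in some $F_b$ and has a \emph{level} in
$\{1,\dots,p\}$. Its sets of inner and outer ends are denoted $I_g$ and $O_g$.

Two vertices are \emph{linked} if they are joined by an edge that is in no gate,
or lie in the same $I_g$, or lie in the same $O_g$. The \emph{cells} are the
connected components of this relation. The \emph{span} of the system is the
largest diameter of a cell.

A \emph{menu} for $g$ is a nonempty subset of $Q^g$. A \emph{catalog} $\cK_g$ is
a nonempty set of menus for $g$.
\end{definition}

Fix a gate system and catalogs, and let $X$ be a cell or the whole of $V$. We say
that $X$ \emph{sells} $g$ if $I_g\subseteq X$, and \emph{buys} $g$ if
$O_g\subseteq X$. It may do both. The \emph{game on $X$} is played by a player
and an adversary.
\begin{enumerate}
\item The adversary chooses the inputs on $X$.
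\item For $\ell=1,\dots,p$, the player chooses an \emph{offer} $\sigma_g\in\cK_g$
for every level-$\ell$ gate that $X$ sells. Then the adversary chooses a menu
$\mu_g\in\cK_g$ for every level-$\ell$ gate that $X$ buys.
\item For $\ell=p,\dots,1$, the player labels the outer halves of every
level-$\ell$ gate $g$ that $X$ buys by an element of $\mu_g$. Then the adversary
labels the inner halves of every level-$\ell$ gate $g$ that $X$ sells by an
element of $\sigma_g$.
\item The player labels the remaining half-edges at $X$. She wins if the vertex
constraints in $X$ hold, as well as the equalities on the edges of $X$ that are
in no gate.
\end{enumerate}
The adversary is never required to choose $\mu_g=\sigma_g$, even when $X=V$. The
catalogs are \emph{winning} if the player has a winning strategy on $V$.

\begin{lemma}\label{lem:sound}
Suppose that a gate system of span at most $D$ has winning catalogs. Then the
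player wins on every cell. Moreover, any choice of winning strategies for the
cells yields a map of radius $(2p+1)(D+1)$ that solves every instance.
\end{lemma}

\begin{proof}
To win on a cell $X$, simulate a winning strategy on $V$ and invent arbitrary
legal moves of the adversary outside $X$. Such moves exist because catalogs and
menus are nonempty.

Given an instance, let all cells play simultaneously. For each gate, give the
seller's offer to the buyer as $\mu_g$. Later, give the buyer's labels on the
outer halves to the seller as the labels of the inner halves. These are legal
moves of the adversary, so every cell wins. The two halves of each gate edge
agree as well, so the instance is solved. A cell makes $2p+1$ moves. Each depends
only on the cell's inputs and on earlier moves of itself and of adjacent cells,
which gives the radius.
\end{proof}

\subsection{Choosing the gates}

We now construct a gate system for a given integer \emph{scale} $t\ge1$. The
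construction does not depend on $\Pi$. Set
\[
\rho_\ell=(6p)^\ell\,t,\qquad R_0=0,\qquad R_\ell=R_{\ell-1}+7\rho_{\ell-1}.
\]
For $\ell=0,\dots,p$ we partition $\cT$ into subtrees, the \emph{level-$\ell$
pieces}, with each partition refining the previous one. A piece is identified
with the union of its bags. The only level-$0$ piece is $\cT$. We maintain the
following invariant.
\begin{quote}
In a level-$\ell$ piece with root $a$, every bag has at most $p-\ell$ vertices at
distance more than $R_\ell$ from $B_a$.
\end{quote}

A level-$(\ell-1)$ piece with root $a'$ is split from the top down. The node $a'$
starts a level-$\ell$ piece. Consider another node $b$, whose parent has been put
in the level-$\ell$ piece with root $a$, and let
\[
\Phi_b=\{v\in B_b\mid d(v,B_a)>R_\ell\}.
\]
If $|\Phi_b|\le p-\ell$, then $b$ joins the piece of its parent. Otherwise $b$
starts a new piece and is called a \emph{level-$\ell$ break}. This preserves the
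invariant, and a node is a break of at most one level.

At a break, $\Phi_b$ has at least $p-\ell+1$ vertices. By~\eqref{eq:mono} they
are all at distance more than $R_\ell$ from $B_{a'}$. The invariant for level
$\ell-1$ leaves no room for another vertex of $B_b$ at distance more than
$R_{\ell-1}$ from $B_{a'}$. Thus there is a gap:
\begin{equation}\label{eq:gap}
d(v,B_{a'})>R_\ell\ \text{ for } v\in\Phi_b,\qquad
d(v,B_{a'})\le R_{\ell-1}\ \text{ for } v\in B_b\setminus\Phi_b .
\end{equation}

Split $\Phi_b$ into the connected components of the relation
$d(u,v)\le6\rho_{\ell-1}$. For each component, the edges of $F_b$ whose inner
ends lie in it form a level-$\ell$ gate, provided that there are any. The edges
of $F_b$ with inner end outside $\Phi_b$ are called \emph{level-$\ell$ leaks}. So
an edge between two different level-$\ell$ pieces either belongs to a gate of
level at most $\ell$, or is a leak of level at most $\ell$.

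For a level-$\ell$ gate $g$, let $\Pdn_g$ and $\Pup_g$ be the level-$\ell$ pieces
that contain $I_g$ and $O_g$, respectively.

\begin{lemma}\label{lem:sep}
Let $g\subseteq F_b$ be a level-$\ell$ gate and let $\rho=\rho_{\ell-1}$.
\begin{itemize}
\item[(P1)] The diameter of $I_g$ is at most $6(p-1)\rho$, and that of $O_g$ is
at most $\rho_\ell$. Every inner end of an edge of $F_b\setminus g$ is at
distance more than $6\rho$ from $I_g$.
\item[(P2)] If $u\in\Pdn_g\cup\Pup_g$ is an end of a leak of level at most
$\ell$, then $d(u,I_g)>6\rho$.
\item[(P3)] If $h$ is a gate of level at most $\ell$ and $O_g\subseteq\Pdn_h$,
then $d(I_g,I_h)>6\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $a$ and $a'$ be as in the construction of $g$. Property (P1) follows from the
choice of the components and from~\eqref{eq:gap}.

For (P2), let the leak have level $j\le\ell$. Both of its ends lie in one
level-$(j-1)$ piece, with root $a''$, say. By~\eqref{eq:gap},
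$d(u,B_{a''})\le R_{j-1}+1$. The level-$(\ell-1)$ piece rooted at $a'$ also
contains $u$, so $a''$ is an ancestor of $a'$. By~\eqref{eq:mono},
$d(u,B_{a'})\le R_{\ell-1}+1$. Since $d(I_g,B_{a'})>R_\ell$, we get
$d(u,I_g)>7\rho-1\ge6\rho$.

For (P3), the pieces are nested, so $\Pup_g\subseteq\Pdn_h$. The root $c$ of
$\Pdn_h$ is therefore an ancestor of $a$. As $I_h\subseteq B_c$, we get
$d(I_g,I_h)\ge d(I_g,B_c)\ge d(I_g,B_a)>R_\ell\ge 7\rho$.
\end{proof}

\begin{lemma}\label{lem:span}
The gate system of scale $t$ has span at most $(5p)^{p+1}(6p)^p\,t$.
\end{lemma}

\begin{proof}
Let $\lambda=\rho_p$. Then $R_p\le2\lambda$, and linked vertices are at distance
at most $\lambda$ by (P1). Suppose that a set is connected by links and that all
its vertices are within distance $s$ of one bag. Map each of them to a nearest
vertex of that bag. Linked vertices have images at distance at most $2s+\lambda$,
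and there are at most $p$ images. So the set has diameter at most
$p(2s+\lambda)$.

We show by downward induction on $\ell$ that a link-connected subset of a
level-$\ell$ piece has diameter at most $D_\ell=(5p)^{p-\ell+1}\lambda$. For
$\ell=p$, the invariant allows us to take $s=R_p$.

Let $X$ be a link-connected subset of a level-$(\ell-1)$ piece with root $a'$.
Split $X$ into maximal link-connected parts that lie in single level-$\ell$
pieces. Each part has diameter at most $D_\ell$, so we are done if there is only
one. Otherwise each part is linked to a vertex in another level-$\ell$ piece.
Every $I_g$ and every $O_g$ lies in one bag, so that link is a level-$\ell$ leak.
By~\eqref{eq:gap}, all of $X$ is then within distance $D_\ell+R_p+1$ of $B_{a'}$.
Its diameter is at most $p(2D_\ell+7\lambda)\le D_{\ell-1}$. The lemma is the
case $\ell=0$.
\end{proof}

\subsection{From a fast algorithm to winning catalogs}

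\begin{lemma}\label{lem:complete}
If some map $A_0$ of radius $t\ge1$ solves every instance on $G$, then the gate
system of scale $t$ has winning catalogs.
\end{lemma}

The rest of this subsection proves the lemma. We define the catalogs level by
level. Once those of levels at most $\ell$ are known, an \emph{$\ell$-instance}
$\xi$ consists of an instance $x$ and a menu $\mu_g\in\cK_g$ for every gate of
level at most $\ell$. We regard $\mu_g$ as part of the input of one fixed vertex
of $O_g$. The $\ell$-instances then form a product over the vertices, so they can
be cut and pasted freely. The \emph{$\ell$-constraints} are
\begin{itemize}
\item the vertex constraints,
\item the equalities on all edges that are in no gate of level at most $\ell$,
and
\item for each gate $g$ of level at most $\ell$, the \emph{menu constraint} that
the labelling of its outer halves belongs to $\mu_g$.
\end{itemize}
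A constraint \emph{involves} the vertices whose half-edges it mentions. When a
function of $\ell$-instances is applied to an instance of a higher level, the
additional menus are ignored.

For a level-$\ell$ gate $g\subseteq F_b$, with $\rho=\rho_{\ell-1}$, define
\begin{gather*}
Z_g=\{v\in\Pdn_g\mid d(v,I_g)\le\rho\},\qquad
Z_g^+=\{v\in\Pdn_g\mid d(v,I_g)\le2\rho\},\\
Y_g=\{v\in V_b\mid d(v,I_g)\le3\rho\}.
\end{gather*}
The seller will compute her offer from $Y_g$, and will honor it by changing
labels in $Z_g$.

\begin{claim}\label{clm:pocket}
Let $g$, $\ell$ and $\rho$ be as above.
\begin{itemize}
\item[(a)] Apart from the equalities on $g$, an $(\ell-1)$-constraint that
involves a vertex of $Z_g$ involves only vertices of $Z_g^+$.
\item[(b)] $N_\rho(v)\subseteq Y_g$ for every $v\in Z_g^+\setminus Z_g$.
\item[(c)] If $h$ is a gate of level $j\ge\ell$ and $\Pup_h$ meets $Z_g^+$, then
$d(Z_g^+,I_h)>4\rho_{j-1}$. In particular, $Z_g^+$ contains no outer end of a gate
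of level at least $\ell$.
\item[(d)] The sets $Z_g^+$, over all gates of all levels, are pairwise disjoint.
\end{itemize}
\end{claim}

\begin{proof}
(a) A menu constraint of level less than $\ell$ involves a subset of one bag, of
diameter at most $\rho$ by (P1). Now consider an equality on an edge
$uv\notin g$ with $u\in Z_g$. It suffices to show that $v\in\Pdn_g$. If not, then
$uv$ is a leak of level at most $\ell$ or belongs to a level-$\ell$ gate $h\ne g$.
A leak contradicts (P2). If $u\in I_h$, then $h\subseteq F_b$, which contradicts
(P1). If $u\in O_h$, then $O_h\subseteq\Pdn_g$ and $d(I_h,I_g)\le\rho+1$, which
contradicts (P3) for $h$.

(b) The ball $N_\rho(v)$ misses $I_g$ and lies within distance $3\rho$ of it. By
(P1) it contains no inner end of $F_b$, so it stays in $V_b$.

(c) By nesting, $O_h\subseteq\Pup_h\subseteq\Pdn_g$. Property (P3) for $h$ gives
$d(I_h,I_g)>6\rho_{j-1}$, and $2\rho\le2\rho_{j-1}$.

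(d) Suppose that $Z_g^+$ meets $Z_h^+$, where $h\neq g$ has level $j\ge\ell$.
Then $d(I_g,I_h)\le4\rho_{j-1}$ and $\Pdn_h\subseteq\Pdn_g$. If the two pieces
have the same root, then $j=\ell$ and (P1) is violated. Otherwise
$O_h\subseteq\Pdn_g$, and (P3) for $h$ is violated.
\end{proof}

We construct maps $A_1,\dots,A_p$ such that \emph{$A_\ell$ has radius $\rho_\ell$
and sends every $\ell$-instance to a labelling that satisfies its
$\ell$-constraints}. The map $A_0$ has this property. Suppose that $A_{\ell-1}$
is given, and let $\rho=\rho_{\ell-1}$.

\paragraph{The catalogs.}
Let $g$ be a level-$\ell$ gate and $\xi$ an $(\ell-1)$-instance. A \emph{repair}
for $q\in Q^g$ is a change of $A_{\ell-1}(\xi)$ on the half-edges at $Z_g$, after
which the inner halves of $g$ carry $q$ and all $(\ell-1)$-constraints hold,
except possibly the equalities on $g$. Let $\sigma_g(\xi)$ be the set of all $q$
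that have a repair. It contains the labelling that $A_{\ell-1}(\xi)$ itself gives
to $g$, so it is a menu.

By Claim~\ref{clm:pocket}(a), this menu is determined by $\xi$ on $Z_g^+$ and by
the labels of $A_{\ell-1}(\xi)$ on $Z_g^+\setminus Z_g$. By
Claim~\ref{clm:pocket}(b), \emph{$\sigma_g(\xi)$ depends only on the restriction
of $\xi$ to $Y_g$.} Let $\cK_g$ be the set of all menus $\sigma_g(\xi)$. For each
$\mu\in\cK_g$, fix a restriction $\eta_{g,\mu}$ to $Y_g$ that produces $\mu$.

\paragraph{The map $A_\ell$.}
Let $\xi$ be an $\ell$-instance and $P$ a level-$\ell$ piece. Consider the
level-$\ell$ gates $g$ with $\Pup_g=P$. Their sets $Y_g$ are disjoint from $P$.
They are also disjoint from each other: gates at different breaks lie above
disjoint subtrees, and gates at the same break are separated by (P1). Obtain an
$(\ell-1)$-instance $\xi^P$ from $\xi$ by dropping the level-$\ell$ menus and
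overwriting each of these sets $Y_g$ with $\eta_{g,\mu_g}$. On the half-edges at
$P$, define
\[
A_\ell(\xi)=A_{\ell-1}(\xi^P).
\]

We check the $\ell$-constraints.
\begin{itemize}
\item A vertex constraint, a menu constraint of level less than $\ell$, or an
equality inside a level-$\ell$ piece involves only one piece $P$. It holds because
it is an $(\ell-1)$-constraint and nothing in $P$ was overwritten.
\item Let $g$ have level $\ell$ and let $P=\Pup_g$. In $A_{\ell-1}(\xi^P)$, the
outer halves of $g$ agree with the inner halves. So their labelling belongs to
$\sigma_g(\xi^P)=\mu_g$.
\item Any remaining equality is on a leak of level at most $\ell$. Let $u$ be one
of its ends and $P$ the level-$\ell$ piece of $u$. By (P2), $N_\rho(u)$ misses
every set that is overwritten in $\xi^P$. So both ends have the same labels as in
$A_{\ell-1}(\xi)$, where the equality holds.
\end{itemize}
The labels at $v$ depend on $\xi$ in $N_\rho(v)$, and on the menus $\mu_g$ of
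level-$\ell$ gates with $d(v,I_g)\le4\rho$. By (P1), such a menu is held within
distance $4\rho+6(p-1)\rho+1\le\rho_\ell$ of $v$. So $A_\ell$ has radius
$\rho_\ell$, and the induction is complete.

\begin{claim}\label{clm:frozen}
For every level-$\ell$ gate $g$ and every $p$-instance $\xi$, the labellings
$A_p(\xi)$ and $A_{\ell-1}(\xi)$ agree on $Z_g^+$.
\end{claim}

\begin{proof}
Let $v\in Z_g^+$ and $j\ge\ell$, and let $P$ be the level-$j$ piece of $v$. A set
overwritten in $\xi^P$ has the form $Y_h$, where $h$ has level $j$ and
$\Pup_h=P$. By Claim~\ref{clm:pocket}(c), $d(v,Y_h)>\rho_{j-1}$. Hence $A_j(\xi)$
and $A_{j-1}(\xi)$ agree at $v$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
We give a winning strategy on $V$. When the player has to make the offers of
level $\ell$, the adversary has specified an $(\ell-1)$-instance $\xi$. She offers
$\sigma_g(\xi)$. At the end of step~2 a $p$-instance $\xi$ is known, and she sets
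$y=A_p(\xi)$. Throughout step~3, the labelling $y$ will satisfy all
$p$-constraints and agree with all labels announced so far.

At level $\ell$ she announces the labels of $y$ on the outer halves of the
level-$\ell$ gates. The menu constraints make this move legal. The adversary
answers with some $q_g\in\sigma_g(\xi)$ for each level-$\ell$ gate $g$. She then
replaces the labels of $y$ at $Z_g$ by those of a repair for $q_g$.

By Claim~\ref{clm:pocket}(d), no other replacement touches $Z_g^+$. So by
Claim~\ref{clm:frozen}, $y$ now agrees on $Z_g^+$ with the repaired version of
$A_{\ell-1}(\xi)$. Consider a $p$-constraint that involves a vertex of $Z_g$. By
Claim~\ref{clm:pocket}(c) it is not a menu constraint of level at least $\ell$.
It is therefore an $(\ell-1)$-constraint other than an equality on $g$, and it
holds by Claim~\ref{clm:pocket}(a). All other $p$-constraints are unaffected.

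The outer halves announced so far belong to gates of level at least $\ell$, so
they lie outside $Z_g$ by Claim~\ref{clm:pocket}(c). The inner halves of any other
gate $h$ lie in $Z_h$, and hence outside $Z_g$. Thus no announced label changes.
In step~4 the player outputs $y$ and wins.
\end{proof}

\subsection{The recurrent algorithm}\label{sec:alg}

It remains to find the catalogs and the strategies efficiently. We use the
following classical facts~\cite{TW68}. A formula of monadic second-order logic
(MSO) over finite labelled ordered trees of bounded degree can be effectively
translated into a deterministic bottom-up tree automaton. Consequently, a fixed
formula can be evaluated in linear time, and satisfiability is decidable.

Encode $G$ as a labelling of $\cT$ over a finite alphabet. To do so, number the
vertices within each bag, and let the label of $b$ list the edges inside $B_b$
and in $F_b$, with their ports. The tables $C_v$, a gate system, its catalogs and
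each move of the game are further labellings of $\cT$, over alphabets that depend
only on $\Pi$, $\Delta$ and $p$. Legality of a move and the winning condition
compare only labels of adjacent nodes, and the game has $4p+2$ moves. So the
statement ``the player can win from this position'' is a fixed MSO formula. By
fixing one coordinate at a time, we can find winning catalogs in polynomial time
if they exist.

The same applies to the game on a cell, encoded on the subtree of the bags that
meet the cell. Its \emph{canonical strategy} always plays the lexicographically
first winning move, with coordinates ordered by identifiers. This strategy is
computable in polynomial time from the cell, its tables, its gates and their
catalogs.

\medskip\noindent
\textbf{Preprocessing Stage.} For $t=1,2,\dots,n$, construct the gate system of
scale $t$ and search for winning catalogs. Stop at the first success. Then store
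the following at each vertex.
\begin{enumerate}
\item The index of its bag among the children of the parent bag. Also, for each
incident edge, whether it stays in the bag, leads to the parent bag, or leads to
a child bag, and to which one.
\item For each incident edge that lies in a gate $g\subseteq F_b$, the index of
$g$ among the gates in $F_b$, its level, and the catalog $\cK_g$. The edges of $g$
are ordered by identifiers.
\item Its share of an encoding of $t$. Partition a spanning tree of $G$ into
subtrees with between $t$ and $(\Delta+1)t$ vertices. This can be done by
repeatedly cutting off a minimal rooted subtree with at least $t$ vertices, and
merging the remainder into an adjacent part. Mark exactly $t$ vertices in each
part. The vertex stores its mark and which of its edges belong to its subtree.
\end{enumerate}

\noindent
\textbf{Online Stage.} Each vertex learns $t$ in $O(\Delta t)$ rounds by counting
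the marks in its part. It computes $D=(5p)^{p+1}(6p)^pt$ and collects a ball of
radius $O(pD+r)$. Item~1 lets it translate any path in this ball into a walk in
$\cT$, so it knows which of the vertices it sees share a bag, and how these bags
are arranged. With item~2 it recovers the nearby gates and cells. It then
evaluates the map of Lemma~\ref{lem:sound} for the canonical strategies and
decodes its output.

\begin{theorem}\label{thm:main}
Fix a recurrent LCL $\Pi$ and a degree bound $\Delta$. For every $k\ge1$ there is
a scheme that, on every feasible network $G$ of treewidth at most $k$, has
\[
\text{space }\ 2^{2^{O(k)}}\qquad\text{and}\qquad
\text{time }\ (k+1)^{O(k)}\cdot\bigl(\Tsup(\Pi,G)+1\bigr).
\]
For fixed $k$, the preprocessing and the local computations take time polynomial
in $n$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:edge} and~\ref{lem:complete}, the search stops at some
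$t\le\min\{n,\Tsup(\Pi,G)+r\}$. Correctness and the time bound follow from
Lemmas~\ref{lem:edge}, \ref{lem:sound} and~\ref{lem:span}, with $p=O(k\Delta)$. A
gate has at most $p\Delta$ edges, so a catalog takes at most
$2^{|Q|^{p\Delta}}$ bits. A vertex stores at most $\Delta$ catalogs and
$O(\Delta\log(2p\Delta))$ further bits.
\end{proof}

The scale $t$ found by the preprocessing is within a constant factor of
$\Tsup(\Pi,G)+1$, because the resulting algorithm has radius $O(t)$. So the
optimal online time of a given network of bounded treewidth can also be
approximated in polynomial time.

\begin{corollary}\label{cor:dich}
For a minor-closed class $\mathcal G$, the following are equivalent.
\begin{enumerate}
\item For every $\Delta$, every recurrent LCL has a universally optimal scheme
with constant space on the networks in $\mathcal G$ of degree at most $\Delta$.
\item The class $\mathcal G$ has bounded treewidth.
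\end{enumerate}
Moreover, for $\Pi^*$ and $\Delta=5$, every scheme with the time bound of
Theorem~\ref{thm:main} needs space $2^{2^{\Omega(k)}}$ as $k$ grows.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} shows that 2 implies 1. A minor-closed class of unbounded
treewidth contains all planar graphs~\cite{RS86}, so Theorem~\ref{thm:lb} gives
the converse. For the last statement, apply Theorem~\ref{thm:lb} with $w=k$ and
$t=(k+1)^{O(k)}2^k$.
\end{proof}

\section{Deciding Constant Time}\label{sec:dec}

The gate game expresses the online time without any reference to algorithms. For
a feasible network with a tree-partition of width at most $p$, let $\varphi$ be
the least span of a gate system that has winning catalogs.
Lemmas~\ref{lem:edge}, \ref{lem:sound}, \ref{lem:span} and~\ref{lem:complete}
give
\begin{equation}\label{eq:char}
\Tsup(\Pi,G)+1=\Theta(\varphi+1),
\end{equation}
with constants that depend only on $\Pi$, $\Delta$ and $p$.

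\emph{Cost MSO} extends MSO by atoms $|X|\le N$, which must occur positively and
all use the same variable $N$. A sentence maps each tree to the least $N$ for
which it holds. Colcombet and L\"oding~\cite{CL10} proved that it is decidable
whether this function is bounded over all finite labelled trees.

\begin{theorem}\label{thm:dec}
There is an algorithm that, given a recurrent LCL $\Pi$ and integers $\Delta$ and
$k$, decides whether $\Tsup(\Pi,G)$ is bounded over the feasible networks of
degree at most $\Delta$ and treewidth at most $k$. It also decides whether all
networks with these bounds on degree and treewidth are feasible.
\end{theorem}

\begin{proof}
Use the encoding of Section~\ref{sec:alg}, with $p$ large enough for all these
networks. Since $\Tsup$ does not depend on identifiers, we may order the vertices
by the preorder of their bags and then by their numbers within a bag. Each table
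$C_v$ is then determined by a bounded neighborhood in the encoding.

It is MSO-definable that a labelled tree encodes a network with the given bounds.
For the treewidth bound, use its finite and computable list of forbidden
minors~\cite{Lag98}. Feasibility is also MSO-definable, which proves the second
statement.

Now consider the following sentence: \emph{either the tree does not encode a
feasible network with the given bounds, or there is a gate system with winning
catalogs such that any two vertices in the same cell lie in a connected set of at
most $N$ vertices of $G$.} Lying in the same cell is MSO-definable, being the
transitive closure of a definable relation. A vertex set is represented by $p$
sets of nodes. We bound each of these by $N$ separately, which changes the least
$N$ by a factor of at most $p$. The result is a cost MSO sentence. Its value is
within a factor $p$ of $\varphi+1$ on the relevant encodings, and is $0$ on all
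other trees. By~\eqref{eq:char}, it is bounded if and only if $\Tsup$ is.
\end{proof}

\section{Recurrent LCL's on Trees}\label{sec:trees}

Let $T_\Pi(n)$ be the maximum of $\Tsup(\Pi,G)$ over the feasible trees with at
most $n$ vertices and degree at most $\Delta$, or $0$ if there are none.

\begin{theorem}\label{thm:trees}
For every recurrent LCL $\Pi$ and every $\Delta$, the function $T_\Pi(n)$ is
$O(1)$, $\Theta(\log n)$, or $\Theta(n^{1/\kappa})$ for an integer $\kappa\ge1$.
The case that applies, and the value of $\kappa$, can be computed from $\Pi$ and
$\Delta$. The bound is attained by a scheme with constant space.
\end{theorem}

\subsection{The classification}

A rooted tree $G$ is its own tree-partition, with $p=1$. Write $G_v$ for the
subtree rooted at $v$. Gates are single edges, so a gate system is described by a
\emph{marking} $M\subseteq V$: its gates are the edges from marked vertices to
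their parents. Call $M$ \emph{good} if this system has winning catalogs. On
labelled trees that do not encode a feasible network, call every marking good.
Goodness is MSO-definable, and the empty marking is always good.

Let $f(G)$ be the minimum, over good markings $M$, of the largest number of
vertices on a downward path that avoids $M$. On feasible trees,
$f(G)+1=\Theta(\Tsup(\Pi,G)+1)$ by~\eqref{eq:char}. On all other labelled trees,
$f(G)=0$. It therefore suffices to classify $f(n)$, the maximum of $f(G)$ over
labelled trees with at most $n$ vertices.

\begin{lemma}\label{lem:log}
If $f$ is unbounded, then $f(n)=\Omega(\log n)$.
\end{lemma}

\begin{proof}
Let a deterministic automaton with $s$ states recognize goodness, and fix $h\ge1$.
Call a marking \emph{dense} if it meets every downward path of $h$ vertices that
starts at a depth divisible by $h$. Take a tree with $f(G)\ge2h$. It has no good
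dense marking.

For a vertex $v$ whose depth is divisible by $h$, let its \emph{type} be the set
of states reached at $v$ under dense markings of $G_v$. If $v$ has a proper
descendant $v'$ of the same type, replace $G_v$ by $G_{v'}$. None of the paths in
the definition of density uses the edge above $v$, so the type of the root does
not change. Repeating this step, we obtain a tree of height less than $2^sh$ with
no good dense marking. It has $2^{O(h)}$ vertices and satisfies $f\ge h$.
\end{proof}

A \emph{segment} is a downward path with at least two vertices. A family $\cS$ of
vertex-disjoint segments in $G$ is a \emph{blocker} if no good marking meets all
of them. Encode $\cS$ by recording at each vertex which child, if any, follows it
on a segment. Being a blocker is MSO-definable, so it is recognized by a
deterministic automaton, with $K$ states, say.

A family is \emph{long} if each of its segments has more than $K$ vertices. The
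\emph{context} of a segment with top $u$ and bottom $v$ is $G_u\setminus G_v$.
The \emph{rank} of a family is the largest number of its contexts that share a
vertex. A blocker is nonempty, so its rank is at least $1$.

\begin{lemma}\label{lem:pump}
If some tree has a long blocker of rank $\kappa$, then
$f(n)=\Omega(n^{1/\kappa})$.
\end{lemma}

\begin{proof}
On each segment choose two vertices, $u'$ above $v'$, at which the automaton has
the same state. Fix $L\ge1$ and process the segments in order of decreasing depth
of their tops. For each segment, replace the current $G_{u'}\setminus G_{v'}$ by
$L$ consecutive copies of itself. The states outside this part do not change, so
we still have a blocker. Any other segment that meets the copied part lies inside
it and has already been processed.

In the end every segment has at least $L$ vertices, so $f\ge L$. Each original
vertex lies in at most $\kappa$ contexts and thus has at most $L^\kappa$ copies.
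The final tree has $O(L^\kappa)$ vertices.
\end{proof}

\begin{lemma}\label{lem:chop}
If no tree has a long blocker, then $f(n)=O(\log n)$. Otherwise
$f(n)=O(n^{1/\kappa})$, where $\kappa$ is the least rank of a long blocker.
\end{lemma}

\begin{proof}
Let $G$ have $n$ vertices. Given disjoint downward paths, called \emph{chains},
chop each into segments of $K+1$ vertices and discard the remainder. If the
resulting long family is not a blocker, then some good marking meets every set of
$2K+2$ consecutive vertices of a chain.

For the first statement, form the chains by joining each non-leaf vertex to a
child with a largest subtree. A downward path meets at most $\log_2n+1$ chains,
so $f(G)=O(\log n)$.

For the second statement, let $\theta=n^{1/\kappa}$. The \emph{class} of $v$ is
the least $j\ge1$ with $|G_v|\le\theta^j$. Form chains on the vertices of classes
$2,\dots,\kappa$, by joining a vertex to its child of the same class whenever it
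has exactly one such child.

The only class-$j$ vertices in the context of a class-$j$ segment lie on that
segment. If two contexts intersect, then one of them contains the top of the
other segment. So contexts of the same class are disjoint, the family has rank at
most $\kappa-1$, and it is not a blocker.

A downward path has at most $\theta$ vertices of class $1$. Whenever it moves
from one class-$j$ chain to another, it leaves behind a subtree with more than
$\theta^{j-1}$ vertices. So it meets at most $\theta+1$ chains of each class.
Hence $f(G)=O(\kappa K\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
If a long blocker exists, then Lemmas~\ref{lem:pump} and~\ref{lem:chop} give
$\Theta(n^{1/\kappa})$. Otherwise Lemmas~\ref{lem:log} and~\ref{lem:chop} give
$O(1)$ or $\Theta(\log n)$, and Theorem~\ref{thm:dec} with $k=1$ tells which. The
existence of a long blocker is an MSO satisfiability question, and so is the
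existence of one whose rank is at most a given number. Hence the case and the
value of $\kappa$ are computable. The space bound follows from
Theorem~\ref{thm:main}.
\end{proof}

\subsection{Examples for each class}

The polynomial examples below adapt the hierarchical $2\frac12$-coloring problems
of Chang and Pettie~\cite{CP19}. Preprocessing makes $2$-coloring trivial, so we
replace it by the copying of an input bit.

\begin{proposition}
For $\Delta=3$, every class in Theorem~\ref{thm:trees} contains a recurrent LCL
for which all trees are feasible.
\end{proposition}

\begin{proof}
The class $O(1)$ is trivial. In the other examples the inputs are bits, and
certain vertices are \emph{sources}. A vertex that outputs a bit must either be a
source with that input, or point to a neighbor that outputs the same bit and does
not point back. In a finite tree, every output bit is then the input of a source.

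\textbf{Logarithmic time.} Every vertex outputs a bit, and the sources are the
vertices of degree at most $2$. Every vertex has a source within distance
$O(\log n)$, and pointers towards nearest sources can be precomputed. In a
balanced tree whose internal vertices have degree $3$, the center must see a
leaf. Otherwise we could give all leaves the opposite of its output.

\textbf{Polynomial time.} For $i=1,\dots,\kappa$, let $L_i$ be the set of vertices
of degree at most $2$ in $G-(L_1\cup\dots\cup L_{i-1})$. The remaining vertices
are unconstrained. A vertex of $L_i$ outputs $\mathsf E$, $\mathsf D$ or a bit.
It outputs $\mathsf E$ exactly if it has a neighbor in $L_1\cup\dots\cup L_{i-1}$
that does not output $\mathsf D$. The other vertices of $L_i$ induce disjoint
paths, called \emph{runs}. A run outputs either $\mathsf D$ throughout or one bit
throughout. Its pointers stay inside it, and its sources are its endpoints. No
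vertex of $L_\kappa$ may output $\mathsf D$.

For the upper bound, let $\theta=n^{1/\kappa}$. A run in $L_i$ with $i<\kappa$
outputs $\mathsf D$ exactly if it has more than $\theta$ vertices. This fixes all
runs independently of the instance. Let $m_i$ be the number of vertices in the
runs of $L_i$. For $i\ge2$, each of these vertices has a neighbor in $L_{i-1}$,
which must lie in a $\mathsf D$-run. Such a run has at most two neighbors in
$L_i$. So $m_{i-1}\ge m_i\theta/2$, and $m_\kappa\le2^{\kappa-1}\theta$. Every run
that has to copy a bit therefore has $O(\theta)$ vertices.

For the lower bound, start with a path of $m$ vertices. Attach new $m$-vertex
paths to it, each by an endpoint, until all its vertices have degree $3$. Repeat
on the new paths until there are $\kappa$ generations. The tree has $O(m^\kappa)$
vertices, and its generations, from last to first, are $L_1,\dots,L_\kappa$.
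Suppose that an algorithm has radius less than $m/2-1$. We show by induction on
$i$ that all of $L_i$ outputs $\mathsf D$ on every instance. By the induction
hypothesis, each path of $L_i$ is always a run. Its middle vertex sees neither
endpoint. If it ever output a bit, then giving both endpoints the opposite input
would make the output invalid. So the run outputs $\mathsf D$. For $i=\kappa$
this is a contradiction.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AAPR} A.~Agrawal, J.~Augustine, D.~Peleg and S.~Ramachandran.
Recurrent problems in the LOCAL model. arXiv:2212.14542, 2022.

\bibitem{BBBO24} A.~Balliu, T.~Boudier, S.~Brandt and D.~Olivetti.
Tight lower bounds in the Supported LOCAL model. PODC 2024. arXiv:2405.00825.

\bibitem{paths} A.~Balliu, S.~Brandt, Y.-J.~Chang, D.~Olivetti, M.~Rabie and
J.~Suomela. The distributed complexity of locally checkable problems on paths is
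decidable. PODC 2019. arXiv:1811.01672.

\bibitem{rooted} A.~Balliu et al.
Locally checkable problems in rooted trees. arXiv:2102.09277, 2021.

\bibitem{advice} A.~Balliu, S.~Brandt, F.~Kuhn, K.~Nowicki, D.~Olivetti,
E.~Rotenberg and J.~Suomela. Local advice and local decompression.
arXiv:2405.04519, 2024.

\bibitem{BGJ22} H.~L.~Bodlaender, C.~Groenland and H.~Jacob.
On the parameterized complexity of computing tree-partitions.
arXiv:2206.11832, 2022.

\bibitem{asdim} M.~Bonamy, N.~Bousquet, L.~Esperet, C.~Groenland, C.-H.~Liu,
F.~Pirot and A.~Scott. Asymptotic dimension of minor-closed families and
Assouad--Nagata dimension of surfaces. \emph{J. Eur. Math. Soc.}, 2024.

\bibitem{Cha20} Y.-J.~Chang. The complexity landscape of distributed locally
checkable problems on trees. DISC 2020. arXiv:2009.09645.

\bibitem{CP19} Y.-J.~Chang and S.~Pettie. A time hierarchy theorem for the LOCAL
model. \emph{SIAM J. Comput.} 48(1), 2019.

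\bibitem{CL10} T.~Colcombet and C.~L\"oding. Regular cost functions over finite
trees. LICS 2010, 70--79.

\bibitem{undec} \emph{Constant-time solvability of locally checkable problems on
trees is undecidable, and so is the solvability of synchronous Byzantine tasks
with five processes.} Preprint, arXiv:2612.12370, 2026.

\bibitem{DO95} G.~Ding and B.~Oporowski. Some results on tree decomposition of
graphs. \emph{J. Graph Theory} 20(4), 1995.

\bibitem{FHSS19} K.-T.~Foerster, J.~Hirvonen, S.~Schmid and J.~Suomela.
On the power of preprocessing in decentralized network optimization.
INFOCOM 2019. arXiv:1812.00854.

\bibitem{HWZ21} B.~Haeupler, D.~Wajc and G.~Zuzic. Universally-optimal distributed
algorithms for known topologies. STOC 2021. arXiv:2104.03932.

\bibitem{Lag98} J.~Lagergren. Upper bounds on the size of obstructions and
intertwines. \emph{J. Combin. Theory Ser. B} 73(1), 1998.

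\bibitem{Liu23} C.-H.~Liu. Assouad--Nagata dimension of minor-closed metrics.
arXiv:2308.12273, 2023.

\bibitem{NS95} M.~Naor and L.~Stockmeyer. What can be computed locally?
\emph{SIAM J. Comput.} 24(6), 1995.

\bibitem{RS86} N.~Robertson and P.~D.~Seymour. Graph minors.~V. Excluding a planar
graph. \emph{J. Combin. Theory Ser. B} 41(1), 1986.

\bibitem{SS13} S.~Schmid and J.~Suomela. Exploiting locality in distributed SDN
control. HotSDN 2013.

\bibitem{TW68} J.~W.~Thatcher and J.~B.~Wright. Generalized finite automata theory
with an application to a decision problem of second-order logic.
\emph{Math. Systems Theory} 2(1), 1968.

\bibitem{Woo09} D.~R.~Wood. On tree-partition-width.
\emph{European J. Combin.} 30(5), 2009.

\end{thebibliography}

\end{document}
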